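\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\No}{N_{\Omega}}
\newcommand{\Nb}{N_{\partial\Omega}}
\DeclareMathOperator{\dist}{dist}

\title{PINNs and Polynomial Collocation: Sharp A Priori Error Estimates for Shallow Networks and Elliptic Problems with Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

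\begin{document}
\maketitle

\begin{abstract}
Rademacher complexity bounds the error of a shallow Physics Informed Neural Network (PINN) with $N$ neurons, $\No$ random interior points and $\Nb$ random boundary points by a multiple of $N^{-1/2}+\No^{-1/4}+\Nb^{-1/4}$. We show that all three terms can be replaced by terms decaying faster than the Monte Carlo rate, even for coefficients that are only bounded and measurable. For the logistic sigmoid and the hyperbolic tangent the decay is stretched exponential. For second order Dirichlet problems on $C^{1,1}$ domains we bound the expected $C^2$ error by $C\exp(-c\min\{N^{1/d},\No^{1/(d+2)},\Nb^{1/d}\})$, and we prove that none of the three powers can be increased on this class. The main tool is a discrete maximum principle for polynomials at scattered points.
\end{abstract}

\section{Introduction}

A PINN approximates the solution of a boundary value problem $Qu=F$ by minimizing the squared residual at finitely many points. \citet{Zer} relates this method to Galerkin Least Squares (GaLS) and combines the relation with the Rademacher bounds of \citet{HSX}. His main theorem concerns elliptic operators of order $m$ with bounded coefficients, activations in $W^{m+1,\infty}$ and solutions in the Barron space. It states that
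\begin{equation}\label{eq:old}
\E\norm{u-u_h}_X\le C\big(N^{-1/2}+\No^{-1/4}+\Nb^{-1/4}\big).
\end{equation}

Faster algebraic rates have since been obtained in related settings. \citet{XLH} raise the exponent $1/4$ to $1/4+1/(12d+4)$, up to a logarithm, for ReLU$^2$ networks. \citet{TFZZ} prove $H^2$ estimates for boundary-adapted networks. \citet{LMX} reach the optimal approximation rate with ReLU$^k$ networks whose inner weights are fixed, using quasi-uniform points on the sphere. In the setting of \eqref{eq:old}, a direct application of the general inequality of \citet{SST} gives the Monte Carlo exponent $1/2$ up to logarithms.

Exponential approximation by smooth networks goes back to \citet{Mh96}. Exponential rates in the number of points follow from sampling inequalities when the sampled function is very smooth \citep{RZ}, but the residual of an equation with measurable coefficients need not even be continuous. The closest result known to us is that of \citet{CLP}. For analytic random features and $L$ points they obtain residuals of order $\exp(-c(L/\log L)^{1/d})$, with lower bounds in terms of eigenvalues. Their estimator is a regularized minimizer over a reproducing kernel Hilbert space, and their framework uses a reweighted loss with sampling densities built from leverage scores. Sampling adapted to the operator is also studied by \citet{LW}.

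Our goal is to determine what the plain PINN achieves, with an unweighted loss, finitely many neurons and points chosen without reference to the operator. We use the fact that the error is smooth even when the residual is not, and that ellipticity ties the two together. Section 2 studies least squares collocation for polynomials and proves a discrete maximum principle. Section 3 introduces the networks and compares them with polynomials. Section 4 contains the error estimates. Theorem~\ref{thm:general} improves every term of \eqref{eq:old} beyond the exponent $1/2$, for operators of any order. Theorem~\ref{thm:main} gives, for sigmoids, uniform points and second order Dirichlet problems,
\[
\E\norm{u-u_h}_{C^2(\overline\Omega)}\le C\Big(e^{-cN^{1/d}}+e^{-c\No^{1/(d+2)}}+e^{-c\Nb^{1/d}}\Big),
\]
and Theorem~\ref{thm:lower} shows that these three powers are optimal.

The maximum principle and the matching lower bounds are the main new contributions. Discrete maximum principles for rough coefficients are known for monotone schemes \citep{KT,NZ}, whereas polynomial collocation has no such structure. Sufficient oversampling is known to stabilize collocation \citep{Sch}, and about $n^{d+1}\log n$ uniform points suffice to fit function values by polynomials of degree $n$ on a smooth domain \citep{DC}. We show that the same number suffices for a second order elliptic equation with measurable coefficients.

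\section{Galerkin Least Squares}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. We consider $Qu=F$, where $Q=(\cL,\cB)$, $F=(f,g)$ and
\[
\cL v=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha v\ \text{ in }\Omega,\qquad
\cB v=\sum_{|\alpha|\le m}b_\alpha\partial^\alpha v\ \text{ on }\partial\Omega .
\]
The coefficients are bounded Borel functions defined at every point. They may be vector valued, which allows several boundary conditions. We put $Y=L^2(\Omega)\times L^2(\partial\Omega)$, and all $L^2$ norms refer to normalized measures. The points $\omega_i\in\Omega$ and $\beta_i\in\partial\Omega$ are independent, and uniformly distributed unless stated otherwise. We write
\[
\norm{Qv}_h^2=\frac1{\No}\sum_{i=1}^{\No}|\cL v(\omega_i)|^2+\frac1{\Nb}\sum_{i=1}^{\Nb}|\cB v(\beta_i)|^2,
\qquad S=\min\{\No,\Nb\}\ge2 .
\]
The space of polynomials of total degree at most $n\ge1$ is $\PP_n$. Positive constants $c,C$ may change from line to line. They may depend on $d$, the domain, the operator and the dictionary of Section 3, but not on $n$, $N$, $\No$, $\Nb$, the solution or its norm bound $M$.

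\begin{ass}\label{ass:gen}
The norm $\norm{\cdot}_X$ satisfies, for some $s\in[0,m]$,
\[
c\norm{v}_{H^s(\Omega)}\le\norm{v}_X\le C\norm{Qv}_Y\qquad\text{for all }v\in C^m(\overline\Omega).
\]
\end{ass}

The second inequality is the stability estimate that \citet{Zer} derives for injective Fredholm operators. The first, with $s=0$, only asks that $X$ embed in $L^2(\Omega)$. Stability passes to the discrete norm by the method of \citet{CDL}.

\begin{prop}\label{prop:chernoff}
Under Assumption~\ref{ass:gen}, with probability at least $1-Cn^d\exp(-cSn^{-2d-4m})$, every $p\in\PP_n$ satisfies $\norm{Qp}_Y\le\sqrt2\norm{Qp}_h$.
\end{prop}

\begin{proof}
Each point of $\overline\Omega$ is the vertex of a truncated convex cone of fixed shape contained in $\overline\Omega$. Markov's inequality on convex bodies \citep{Wil} gives $\norm{\nabla p}_\infty\le Cn^2\norm{p}_\infty$. Hence $|p|\ge\norm{p}_\infty/2$ on a set of volume $cn^{-2d}$, and
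\[
\norm{p}_{C^m}\le Cn^{2m+d}\norm{p}_{L^2}\le Cn^{2m+d}\norm{Qp}_Y .
\]
Choose a basis of $\PP_n$ orthonormal for $\norm{Q\cdot}_Y$. The Gram matrix of $\norm{Q\cdot}_h$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $K=Cn^{4m+2d}/S$. By the matrix Chernoff bound \citep[Theorem 1.1]{Tro}, its least eigenvalue is below $1/2$ with probability at most $e^{-1/(8K)}\dim\PP_n$.
\end{proof}

To obtain the sharp number of points we specialize to the following class.

\begin{ass}\label{ass:dir}
Fix $\Lambda\ge2$ and $\vartheta\in[0,1/2)$. The domain lies in $\{|x|<\Lambda\}$, and each boundary point is touched by an interior and an exterior ball of radius $r_0=1/\Lambda$. We have $m=2$, $\cB v=v$ and
\[
\cL v=A:D^2v+\mathbf b\cdot\nabla v-Vv,\qquad
\Lambda^{-1}I\le A=A^T\le\Lambda I,\quad|\mathbf b|\le\Lambda,\quad0\le V\le\Lambda .
\]
The $\omega_i$ have a law $\mathcal D$ with density proportional to $\dist(x,\partial\Omega)^{-\vartheta}$. We put $\kappa=d+1-2\vartheta$.
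\end{ass}

Uniform sampling is the case $\vartheta=0$, $\kappa=d+1$. Under this assumption the constants depend on the problem only through $d$, $\Lambda$ and $\vartheta$. We need a local form of the classical Bernstein and Markov inequalities.

\begin{lem}\label{lem:bern}
Let $B$ be a ball of radius $r_0$, let $x\in\overline B$, $\delta=\dist(x,\partial B)$ and $\ell=n^{-2}+n^{-1}\sqrt\delta$. Use orthonormal coordinates $y=(y',y_d)$ with origin $x$ in which the centre of $B$ is $(0,\delta-r_0)$. Then every $q\in\PP_n$ satisfies
\[
|\partial^\alpha q(y)|\le C_\alpha n^{|\alpha'|}\ell^{-\alpha_d}\norm{q}_{L^\infty(B)}
\qquad\text{if }|y_i|\le1/n\ (i<d),\ |y_d|\le\ell .
\]
\end{lem}

\begin{proof}
After a similarity, $B$ is the unit ball and $x=(1-\delta)e_d$. The formula of \citet{Lun} for the extremal function of the real ball, see also \citet[Section 5.4]{Kli}, gives
\begin{equation}\label{eq:lundin}
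|q(z)|\le\norm{q}_{L^\infty(B)}\exp\Big(\frac n2\operatorname{arccosh}\big(|z|^2+|z\cdot z-1|\big)\Big),\qquad z\in\mathbb C^d .
\end{equation}
Let $z=\xi+\mathrm i\zeta$ satisfy $|z_i|\le C/n$ for $i<d$ and $|z_d-x_d|\le C\ell$. Put $\tau=1-|\xi|^2+|\zeta|^2$. Then $|\zeta|\le C/n$, $|\xi\cdot\zeta|\le C\ell$ and $\tau\ge\delta-C_0\ell$ for some $C_0\ge1$. Moreover
\[
|z|^2+|z\cdot z-1|=1+2|\zeta|^2+\Big(\sqrt{\tau^2+4(\xi\cdot\zeta)^2}-\tau\Big).
\]
If $\delta\ge2C_0\ell$, the bracket is at most $C\ell^2/\delta\le Cn^{-2}$. Otherwise $\ell\le Cn^{-2}$, and the bracket is at most $C\ell$. The exponential in \eqref{eq:lundin} is therefore bounded on this polydisc, and Cauchy's estimates finish the proof.
\end{proof}

We use two further standard facts. On an interval of length $\tau$, in the supremum norm,
\begin{equation}\label{eq:landau}
\tau\norm{v'}\le C_j\big(\norm{v}+\tau^j\norm{v^{(j)}}\big),\qquad j\ge2 .
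\end{equation}
For $j=2$ the same holds for the gradient and Hessian on a ball or cube of diameter $\tau$. The second fact is the Krylov--Safonov Harnack inequality, which we state on the cubes $K_\varrho=[-\varrho,\varrho]^d$.

\begin{thm}[{\citealp[Theorem 4.3]{CC}}]\label{thm:harnack}
Let $\psi\in C^2(K_\varrho)$ be nonnegative. Suppose that for each $y$ there is a symmetric matrix $A_y$ with $\Lambda^{-1}I\le A_y\le\Lambda I$ and $|A_y:D^2\psi(y)|\le\Gamma$. Then $\max_{K_{\varrho/2}}\psi\le C(\min_{K_{\varrho/2}}\psi+\varrho^2\Gamma)$.
\end{thm}

In the next theorem a box is a closed rectangular parallelepiped of any orientation.

\begin{thm}[Discrete maximum principle]\label{thm:dmp}
Under Assumption~\ref{ass:dir} there are $\eta\in(0,1)$ and $C$ with the following property. Suppose that $Z\subset\Omega$ meets every box $P\subset\Omega$ with $\mathcal D(P)\ge\eta n^{-\kappa}$, and that $Z'\subset\partial\Omega$ meets every ball of radius $\eta/n$ centred on $\partial\Omega$. Then
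\[
\norm{p}_{L^\infty(\Omega)}\le C\sup_Z|\cL p|+4\sup_{Z'}|p|\qquad\text{for all }p\in\PP_n .
\]
\end{thm}

\begin{proof}
Since $\PP_n\subset\PP_{n+1}$ and $\eta$ can be decreased, we may assume that $n$ is large. Put $\cL_0=\cL+V$. A small positive multiple $\phi$ of $\exp((\Lambda^2+1)x_1)$ satisfies $0<\phi\le1/4$ and $\cL_0\phi\ge2\gamma$ for a constant $\gamma\in(0,1]$. By homogeneity it suffices to derive a contradiction from
\[
\max_{\overline\Omega}p=\norm{p}_\infty=1,\qquad|\cL p|\le\gamma\text{ on }Z,\qquad|p|\le\tfrac14\text{ on }Z'.
\]
Every $x\in\overline\Omega$ lies in the closure of a ball $B\subset\Omega$ of radius $r_0$ with $\delta=\min\{r_0,\dist(x,\partial\Omega)\}$. Indeed, take the ball centred at $x$ or the interior ball at a nearest boundary point. By coordinates at $x$ we mean those of Lemma~\ref{lem:bern} for this ball. The constants below do not depend on $\eta$.

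\emph{Step 1: boundary values.} Given $x\in\partial\Omega$, choose $y\in Z'$ within distance $\eta/n$. It lies outside both balls touching at $x$, so $|y_d|\le C\eta^2n^{-2}$ in coordinates at $x$. Lemma~\ref{lem:bern} gives $|p(x)-p(y)|\le C\eta$. For small $\eta$ we conclude that $|p|\le1/2$ on $\partial\Omega$.

\emph{Step 2: the equation improves Markov's inequality.} Let $G=\max_{\overline\Omega}|\nabla p|$, and let $H=\max_{\overline\Omega}|D^2p|$ be attained at $x$. In coordinates at $x$ consider
\[
P=\{|y_i|\le t/n\ (i<d),\ -2t\ell\le y_d\le-t\ell\}.
\]
On $P$ we have $|y|^2\le Ct^2n^{-2}$ and $y_d\le-tn^{-2}$, so $P\subset B$ for small $t$. Lemma~\ref{lem:bern}, applied to the second derivatives of $p$, gives $|D^2p|\ge(1-Ct)H$ on $P$. Fix $t$ so small that this is at least $H/2$. Comparison with the exterior ball gives $\dist(\cdot,\partial\Omega)\le C(\delta+n^{-2})$ on $P$. Therefore
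\[
\mathcal D(P)\ge cn^{-d}(\delta+n^{-2})^{1/2-\vartheta}\ge cn^{-\kappa},
\]
and $P$ contains some $\omega\in Z$ if $\eta$ is small.

Lemma~\ref{lem:bern}, applied to the first derivatives, gives $|\partial_i\partial_jp(\omega)|\le CnG$ for $i<d$. Since $A_{dd}\ge1/\Lambda$ and $|\cL p(\omega)|\le1$, also $|\partial_d^2p(\omega)|\le C(nG+1)$. Thus $H\le C(nG+1)$. By \eqref{eq:landau}, $G\le C(\tau^{-1}+\tau H)$ for $\tau\le r_0$. Taking $\tau=c/n$ with $c$ small yields
\[
G\le Cn,\qquad H\le Cn^2 .
\]

\emph{Step 3: an approximate equation near the maximum.} Let $x_0$ maximize $p+\phi$ on $\overline\Omega$ and put $\psi=(p+\phi)(x_0)-p-\phi\ge0$. Since $p(x_0)\ge3/4$, Steps 1 and 2 show that the number $\delta$ belonging to $x_0$ is at least $c/n$. Work in coordinates at $x_0$, so that
\[
\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad D^2\psi(0)\ge0 .
\]
Choose $\varrho_0=c_0/n$, with a constant $c_0\le1$ so small that $\sqrt d\,\varrho_0\le\delta/2$ and $p\ge0$ on $K_{\varrho_0}$. From $\cL_0\psi=-\cL p-Vp-\cL_0\phi$ we get
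\begin{equation}\label{eq:atZ}
-C\le\cL_0\psi\le-\gamma\qquad\text{on }Z\cap K_{\varrho_0}.
\end{equation}
Put $\ell_i=1/n$ for $i<d$ and $\ell_d=\sqrt\delta/n\in[cn^{-3/2},n^{-1}]$. Applying Lemma~\ref{lem:bern} with the same ball at each point $(0,y_d)$, $|y_d|\le\varrho_0$, gives $|\partial^\alpha\psi|\le C_\alpha\prod_i\ell_i^{-\alpha_i}$ on $K_{\varrho_0}$.

Set $\eps=(1-2\vartheta)/(10d)$ and $J=\lceil2/\eps\rceil$. For $\varrho\in[2^{-J}\varrho_0,\varrho_0]$ put $H(\varrho)=1+\max_{K_\varrho}|D^2\psi|$. If $|\alpha|\le2$, then $|\partial_i^j\partial^\alpha\psi|\le C_jn^3\ell_i^{-j}$. Apply \eqref{eq:landau} on segments of length $n^{-\eps}\ell_i$ inside $K_\varrho$, with a fixed $j\ge1+4/\eps$. This gives
\begin{equation}\label{eq:local}
\ell_i\max_{K_\varrho}|\partial_i\partial^\alpha\psi|\le Cn^{\eps}\max_{K_\varrho}|\partial^\alpha\psi|+Cn^{-1}.
\end{equation}
Each $y\in K_\varrho$ lies in a box contained in $K_\varrho$ with sides $n^{-5\eps}\ell_i$. The $\mathcal D$-measure of this box is at least $cn^{-d-5d\eps}\delta^{1/2-\vartheta}\ge cn^{-\kappa}$, so for small $\eta$ it contains a point $\omega(y)\in Z$. By \eqref{eq:local},
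\[
|D^2\psi(y)-D^2\psi(\omega(y))|\le Cn^{-4\eps}H(\varrho).
\]
Also $|\nabla\psi|\le CH(\varrho)/n$ on $K_\varrho$. With $A_y=A(\omega(y))$, inequality \eqref{eq:atZ} therefore implies
\begin{equation}\label{eq:approxeq}
-C-Cn^{-4\eps}H(\varrho)\le A_y:D^2\psi(y)\le-\gamma+Cn^{-4\eps}H(\varrho)\qquad\text{for all }y\in K_\varrho .
\end{equation}

\emph{Step 4: iteration.} Theorem~\ref{thm:harnack} and $\psi(0)=0$ give
\[
W:=\max_{K_{\varrho/2}}\psi\le Cn^{-2}\big(1+n^{-4\eps}H(\varrho)\big).
\]
Let $\varrho\ge2^{1-J}\varrho_0$, $H'=H(\varrho/2)$ and $G'=\max_{K_{\varrho/2}}|\nabla\psi|$. By \eqref{eq:local}, all entries of $D^2\psi$ other than $\partial_d^2\psi$ are bounded on $K_{\varrho/2}$ by $C(n^{1+\eps}G'+1)$. Inequality \eqref{eq:approxeq} on $K_{\varrho/2}$ bounds the remaining entry by the same quantity plus $Cn^{-4\eps}H'$. For large $n$ it follows that $H'\le C(n^{1+\eps}G'+1)$.

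Now \eqref{eq:landau} with $\tau=n^{-1-2\eps}$ gives $G'\le C(W/\tau+\tau H')$. Hence $H'\le C(n^{2+3\eps}W+n^{-\eps}H'+1)$, and for large $n$
\[
H(\varrho/2)\le Cn^{3\eps}+Cn^{-\eps}H(\varrho).
\]
Step 2 gives $H(\varrho_0)\le Cn^2$. After $J$ iterations, $H(2^{-J}\varrho_0)\le Cn^{3\eps}$. Finally, \eqref{eq:approxeq} with $\varrho=2^{-J}\varrho_0$ and $y=0$ yields
\[
0\le A_0:D^2\psi(0)\le-\gamma+Cn^{-\eps},
\]
which is impossible for large $n$.
\end{proof}

\begin{cor}\label{cor:stab}
Under Assumption~\ref{ass:dir}, outside an event of probability at most
\[
\pi_n=Cn^C\big(\exp(-c\No n^{-\kappa})+\exp(-c\Nb n^{1-d})\big),
\]
we have $\norm{p}_{L^\infty(\Omega)}\le Cn^{\kappa/2}\norm{Qp}_h$ for all $p\in\PP_n$. The event does not depend on $\cL$.
\end{cor}

\begin{proof}
Consider $L$ independent samples and a class of sets of VC dimension $k$. The probability that some set of measure at least $\eps$ contains fewer than $\eps L/2$ samples is at most $4(2L+1)^ke^{-\eps L/16}\le C\eps^{-k}e^{-\eps L/32}$ \citep[Theorem 5.1]{BBL}. Boxes and balls have finite VC dimension, and the balls of Theorem~\ref{thm:dmp} carry boundary measure at least $cn^{1-d}$. So, with probability at least $1-\pi_n$, each box of that theorem contains at least $cn^{-\kappa}\No$ of the $\omega_i$, and each ball contains at least $cn^{1-d}\Nb$ of the $\beta_i$.

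Given $p$, let $Z$ and $Z'$ consist of the sample points at which $|\cL p|$, respectively $|p|$, is at most $C_1n^{\kappa/2}\norm{Qp}_h$. At most a fraction $C_1^{-2}n^{-\kappa}$ of either sample is discarded. For a large constant $C_1$, Theorem~\ref{thm:dmp} applies to $Z$ and $Z'$.
\end{proof}

\section{Physics Informed Neural Networks}

Let $\sigma\in W^{k,\infty}_{\rm loc}(\R)$ for an integer $k\ge m+1$. Fix any $R>0$ and put
\[
\Theta=\{(w,b)\in\R^d\times\R:|w|\le R,\ |b|\le R\},\qquad
\sigma_\theta(x)=\sigma(w\cdot x+b),\qquad\mathbb D_\sigma=\{\sigma_\theta:\theta\in\Theta\}.
\]
A bound on the weights is not displayed by \citet{Zer}, but it is implicit in the hypothesis $\sup_\theta\norm{\sigma_\theta}_X<\infty$ behind \eqref{eq:old}. For example, $\sup_b\norm{\Delta\tanh(w\cdot x+b)}_{L^2}$ grows like $|w|^{3/2}$. Likewise, \citet{HSX} assume that the dictionary is bounded in $W^{m,\infty}$.

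\begin{defn}[Barron ball and PINN]
Let $B_1$ be the set of functions $\int_\Theta\sigma_\theta\,d\mu(\theta)$, where $\mu$ is a signed measure of total variation $\norm{\mu}\le1$. Let
\[
\Sigma_{N,M}=\Big\{\sum_{j=1}^Na_j\sigma_{\theta_j}:\theta_j\in\Theta,\ \sum_{j=1}^N|a_j|\le M\Big\}.
\]
A PINN solution $u_h$ is any measurably chosen minimizer of the loss $\norm{Qv-F}_h^2$ over $v\in\Sigma_{N,M}$.
\end{defn}

The map $\theta\mapsto\sigma_\theta$ is Lipschitz into $C^m(\overline\Omega)$, so both sets are compact there. In particular $B_1$ is the closed symmetric convex hull of $\mathbb D_\sigma$, that is, the unit ball of the Barron space $\mathcal K(\mathbb D_\sigma)$. From now on $u\in MB_1$ and $F=Qu$ pointwise.

Let $I_R$ be a compact interval containing all values $w\cdot x+b$, and let $E_n$ be the distance in $C^m(I_R)$ from $\sigma$ to the univariate polynomials of degree at most $n$. The theorems of Jackson and Bernstein, applied to $\sigma^{(m)}$, give
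\begin{equation}\label{eq:En}
E_n\le Cn^{-(k-m)},\qquad\text{and}\qquad E_n\le Ce^{-cn}\ \text{ if $\sigma$ is real analytic on $\R$}.
\end{equation}
Replacing $\sigma$ by a best approximation under the integral shows that
\begin{equation}\label{eq:split}
\text{every }v\in MB_1\text{ has the form }v=p+r,\qquad p\in\PP_n,\quad\norm{r}_{C^m(\overline\Omega)}\le CME_n .
\end{equation}

The next result reproduces the polynomial part exactly and pays Maurey's factor $N^{-1/2}$ only on the remainder. This principle appears in \citet{Mh20} and \citet{SX}. The latter work uses polynomials in the $d+1$ parameters and gives the exponent $\frac12+\frac{k-m}{d+1}$ with an enlarged $M$. Polynomials in $x$ give $\frac12+\frac{k-m}{d}$ and preserve $M$.

\begin{thm}\label{thm:approx}
If $N\ge4\dim\PP_n+4$, there is $u_N\in\Sigma_{N,M}$, independent of the sample, with
\[
\norm{u-u_N}_{C^m(\overline\Omega)}\le CME_n,\qquad\norm{Q(u-u_N)}_Y\le CME_nN^{-1/2}.
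\]
\end{thm}

\begin{proof}
By scaling and compactness we may assume that $M=1$ and that $u=\sum_j\lambda_jv_j$ is a finite convex combination of elements of $\pm\mathbb D_\sigma$. Write $v_j=p_j+r_j$ as in \eqref{eq:split}, so that $\norm{Qr_j}_Y\le K=CE_n$. If $K=0$, Carath\'eodory's theorem suffices, so let $K>0$. Put $D=\dim\PP_n$ and $L=N-2D-2\ge N/2$. Among the probability vectors $\mu$ with $\sum\mu_jp_j=\sum\lambda_jp_j$, choose one minimizing
\[
\Phi(\mu)=\Big\|\sum_j(\mu_j-\lambda_j)Qr_j\Big\|_Y^2+2K^2\sum_j\mu_j(L^{-1}-\mu_j)_+ .
\]
Since $\Phi(\mu)\le\Phi(\lambda)\le2K^2/L$, the function $u_N=\sum\mu_jv_j$ satisfies both estimates.

It remains to count the nonzero entries. Let $\mathcal I=\{j:0<\mu_j<1/L\}$. The vectors $t$ supported on $\mathcal I$ with $\sum t_j=0$ and $\sum t_jp_j=0$ form a space of dimension at least $|\mathcal I|-D-1$. On this space the second derivative test gives $\norm{\sum t_jQr_j}_Y^2\ge2K^2|t|^2$. The Gram matrix of $(Qr_j)_{j\in\mathcal I}$ has trace at most $K^2|\mathcal I|$. Hence $2(|\mathcal I|-D-1)\le|\mathcal I|$, that is, $|\mathcal I|\le2D+2$. At most $L$ other entries are nonzero.
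\end{proof}

For the lower bounds we need a converse of \eqref{eq:split}. It is a version, with control of the outer weights, of the extraction of monomials used by \citet{Mh96}. Let $U$ be the open unit ball of $\R^d$.

\begin{lem}\label{lem:poly}
Let $\sigma$ be the hyperbolic tangent or the logistic sigmoid. For every $q\in\PP_n$ with $\norm{q}_{L^2(U)}\le1$ there is $v=\int_\Theta\sigma_\theta\,d\mu$ with $\norm{\mu}\le e^{Cn}$ and $\norm{v-q}_{C^2(2U)}\le e^{-n}$.
\end{lem}

\begin{proof}
Put $c_j(b)=\sigma^{(j)}(b)/j!$. Both activations are holomorphic and bounded on $|\operatorname{Im}z|\le1$, so $|c_j(b)|\le C$ for real $b$. The expansion $\tanh z=\sum_{i\ge0}2z/(z^2+\pi^2(i+\frac12)^2)$ gives $|c_j(0)|\ge\pi^{-j-1}$ for odd $j$, also for the logistic sigmoid $\frac12+\frac12\tanh\frac z2$. For even $j$ we have $|c_j'(0)|\ge\pi^{-j-2}$ and $|c_j''|\le C(j+2)^2$, because $c_j'=(j+1)c_{j+1}$. By Taylor's formula, for every $j$ there is thus $b_j\in[0,R]$ with $|c_j(b_j)|\ge e^{-C(j+1)}$.

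By \eqref{eq:lundin} and Cauchy's estimates, the absolute values of the coefficients of $p\in\PP_{2n}$ sum to at most $e^{Cn}\norm{p}_{L^\infty(U)}$. The Hahn--Banach theorem provides measures $\mu_\alpha$ on $\overline U$ with $\norm{\mu_\alpha}\le e^{Cn}$ and $\int w^\beta d\mu_\alpha=\delta_{\alpha\beta}$ for $|\beta|\le2n$. For $|\alpha|=j\le n$, $0<t\le\min\{R,1/8\}$ and complex $x$ with $|x|\le3$, Taylor expansion gives
\[
\Big|\int\sigma(tw\cdot x+b_j)\,d\mu_\alpha(w)-c_j(b_j)t^j\frac{j!}{\alpha!}x^\alpha\Big|\le e^{Cn}(3t)^{2n}.
\]
Divide by the coefficient of $x^\alpha$ and sum against the coefficients of $q$, using $\norm{q}_{L^\infty(U)}\le Cn^d$. We obtain $v$ with $\norm{\mu}\le e^{Cn}t^{-n}$ and $|v-q|\le e^{Cn}t^n$ on the complex ball of radius $3$, where $C$ is independent of $t$. Cauchy's estimates and a small fixed $t$ finish the proof.
\end{proof}

\section{A Priori Error Estimates}

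For a class $\mathscr F$ of real functions and independent random signs $\xi_i$, let
\[
R_L(\mathscr F)=\sup_{x_1,\dots,x_L}\E_\xi\sup_{z\in\mathscr F}\Big|\frac1L\sum_{i=1}^L\xi_iz(x_i)\Big|.
\]
We use the following result, specialized to the squared loss.

\begin{thm}[{\citealp[Theorem 1]{SST}}]\label{thm:sst}
Let the functions in $\mathscr F$ be bounded by $K$, and let $x_1,\dots,x_L$, $L\ge2$, be independent with law $P$. With probability at least $1-t$, every $z\in\mathscr F$ satisfies
\[
\int z^2dP\le\frac2L\sum_{i=1}^Lz(x_i)^2+C\Big(R_L(\mathscr F)^2\log^3L+\frac{K^2\log(1/t)}L\Big),
\]
where $C$ is an absolute constant.
\end{thm}

Our first estimate holds in the general setting of \eqref{eq:old}.

\begin{thm}\label{thm:general}
Let Assumption~\ref{ass:gen} hold, let $u\in MB_1$, and recall that $S=\min\{\No,\Nb\}$. If $\sigma\in W^{k,\infty}_{\rm loc}$ with $k\ge m+1$, then
\begin{equation}\label{eq:alg}
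\E\norm{u-u_h}_X\le CM\bigg(N^{-\frac12-\frac{k-m}d}+\Big(\frac{\log^4S}{S}\Big)^{\frac12+\frac{k-m}{d+2(m-s)}}\bigg).
\end{equation}
If $\sigma$ is real analytic on $\R$, then
\begin{equation}\label{eq:exp}
\E\norm{u-u_h}_X\le CM\Big(\exp(-cN^{1/d})+\exp(-cS^{1/(2d+4m+1)})\Big).
\end{equation}
\end{thm}

\begin{proof}
Take $M=1$. The error lies in $2B_1$ and is thus bounded, so we may assume that $N$ and $S$ are large. It suffices to estimate $\norm{Q(u-u_h)}_Y$. Minimality and Theorem~\ref{thm:approx} give
\begin{equation}\label{eq:train}
\E\norm{Q(u-u_h)}_h\le\E\norm{Q(u-u_N)}_h\le\norm{Q(u-u_N)}_Y\le CN^{-1/2}E_{\lfloor cN^{1/d}\rfloor}.
\end{equation}
Let $\sigma$ be analytic. On the event of Proposition~\ref{prop:chernoff}, the splitting \eqref{eq:split} gives $\norm{Qv}_Y\le\sqrt2\norm{Qv}_h+CE_n$ for all $v\in2B_1$. Choosing $n=\lceil S^{1/(2d+4m+1)}\rceil$ and using \eqref{eq:En} and \eqref{eq:train} proves \eqref{eq:exp}.

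For \eqref{eq:alg}, put $\nu=d/2+m-s$. Given $\varrho\in[1/S,1)$, set
\[
t=\varrho^{k-m+\nu},\qquad\mathscr E=\{v\in2B_1:\norm{Qv}_Y\le t\}.
\]
Let $\tilde v$ be the extension of \citet{Ste}, which is linear and bounded on all $W^{j,p}$, $1\le p\le\infty$, and hence on $H^s$. Put $\Pi v=\varrho^{-d}\varphi(\cdot/\varrho)*\tilde v$, where $\varphi\in C_c^\infty$ has integral one and vanishing moments of orders $1,\dots,k$. Then $\Pi$ is bounded on $C^m(\overline\Omega)$ uniformly in $\varrho$. The Cauchy--Schwarz inequality in Fourier variables and Taylor's formula give
\[
\norm{\Pi v}_{C^m}\le C\varrho^{-\nu}\norm{v}_{H^s},\qquad\norm{\sigma_\theta-\Pi\sigma_\theta}_{C^m}\le C\varrho^{k-m}.
\]
Let $\mathcal A$ be a scalar component of $\cL$ or $\cB$, and let $L\ge S$ be the corresponding number of points. For $v\in\mathscr E$ we have $\norm{v}_{H^s}\le Ct$. Both terms of $\mathcal Av=\mathcal A\Pi v+\mathcal A(v-\Pi v)$ are therefore bounded by $C\varrho^{k-m}$.

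At each point, the first term is a linear functional of $v\in H^s$ of norm at most $C\varrho^{-\nu}$. By orthogonality of the signs its Rademacher complexity is at most $Ct\varrho^{-\nu}L^{-1/2}$. For the second term, convexity reduces the supremum to the functions $2\mathcal A(\sigma_\theta-\Pi\sigma_\theta)$, which are uniformly Lipschitz in $\theta$. A net in $\Theta$ of mesh $\varrho^{k-m}L^{-1/2}$ needs at most $L^C$ elements. The subgaussian maximal inequality on this net gives, in total,
\[
R_L(\mathcal A\mathscr E)\le C\varrho^{k-m}\sqrt{\log L/L}.
\]
Apply Theorem~\ref{thm:sst} to each component. With probability at least $1-Ct$,
\[
\norm{Qv}_Y^2\le2\norm{Qv}_h^2+C_1\varrho^{2(k-m)}\frac{\log^4S}S\qquad\text{for all }v\in\mathscr E,
\]
where $C_1\ge1$ does not depend on $\varrho$. Choose $\varrho^{2\nu}=2C_1\log^4S/S$, which is admissible for large $S$. The last term becomes $t^2/2$, so $\norm{Qv}_Y=t$ implies $\norm{Qv}_Y\le2\norm{Qv}_h$. Scaling down the elements of larger norm, we get
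\[
\norm{Qv}_Y\le t+2\norm{Qv}_h\qquad\text{for all }v\in2B_1 .
\]
The exceptional event contributes at most $Ct$ to the expectation. Now \eqref{eq:En} and \eqref{eq:train} give \eqref{eq:alg}.
\end{proof}

The discrete maximum principle yields our main estimate, which does not require Assumption~\ref{ass:gen}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:dir} hold, let $\sigma$ be real analytic on $\R$ and let $u\in MB_1$. Whenever $N\ge4\dim\PP_n+4$,
\begin{equation}\label{eq:tail}
\Pr\big(\norm{u-u_h}_{C^2(\overline\Omega)}>CMe^{-cn}\big)\le Cn^C\big(e^{-c\No n^{-\kappa}}+e^{-c\Nb n^{1-d}}\big).
\end{equation}
Consequently, for all $N$, $\No$ and $\Nb$,
\begin{equation}\label{eq:mean}
\E\norm{u-u_h}_{C^2(\overline\Omega)}\le CM\exp\Big(-c\min\big\{N^{\frac1d},\No^{\frac1{\kappa+1}},\Nb^{\frac1d}\big\}\Big).
\end{equation}
Moreover, with probability at least $1-\No^{-1}-\Nb^{-1}$,
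\begin{equation}\label{eq:whp}
\norm{u-u_h}_{C^2(\overline\Omega)}\le CM\exp\Big(-c\min\Big\{N^{\frac1d},\Big(\frac{\No}{\log\No}\Big)^{\frac1\kappa},\Big(\frac{\Nb}{\log\Nb}\Big)^{\frac1{d-1}}\Big\}\Big).
\end{equation}
The constants depend only on $d,\Lambda,\vartheta,\sigma$ and $R$. For uniform sampling $\kappa=d+1$.
\end{thm}

\begin{proof}
For every sample, Theorem~\ref{thm:approx} gives $\norm{Q(u-u_h)}_h\le\norm{Q(u-u_N)}_h\le CME_n$. Write $u-u_h=p+r$ as in \eqref{eq:split}. Then $\norm{Qp}_h\le CME_n$. On the event of Corollary~\ref{cor:stab}, Lemma~\ref{lem:bern} yields
\[
\norm{u-u_h}_{C^2}\le Cn^4\norm{p}_\infty+CME_n\le CMn^{4+\kappa/2}E_n .
\]
With \eqref{eq:En} this proves \eqref{eq:tail}.

Let $n$ be the integer part of a small multiple of the minimum in \eqref{eq:mean}. Then $\No n^{-\kappa}\ge n$ and $\Nb n^{1-d}\ge n$, so $\pi_n\le Ce^{-cn}$. The error never exceeds $CM$, and \eqref{eq:mean} follows. The same choice with the minimum in \eqref{eq:whp} gives $\pi_n\le\No^{-1}+\Nb^{-1}$. If $n=0$, both estimates follow from the bound $CM$.
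\end{proof}

\begin{rem}
The theorem extends to Bellman and Isaacs equations. Let $\mathcal Nv=\inf_\iota\sup_{\iota'}\cL_{\iota\iota'}v$, with all $\cL_{\iota\iota'}$ as in Assumption~\ref{ass:dir}. The admissible coefficient values form a compact convex set, so $\mathcal Nu-\mathcal Nv=\cL(u-v)$ for an admissible $\cL$ depending on $u$ and $v$. The proof above uses only the $C^2$ bound on $u-u_N$ and an event independent of $\cL$. It therefore applies to the loss built from $\mathcal N$.
\end{rem}

We finally show that the powers in Theorem~\ref{thm:main} are optimal. A \emph{method} is any measurable rule that produces $\hat u\in L^2(\Omega)$ from the domain, the operator, the sample points and the values $f(\omega_i)$, $g(\beta_i)$.

\begin{thm}\label{thm:lower}
Let $\sigma$ be the hyperbolic tangent or the logistic sigmoid.
\begin{enumerate}
\item For every $N$ there is $u\in MB_1$ with $\norm{u-v}_{L^2(U)}\ge M\exp(-CN^{1/d})$ for all $v\in\Sigma_{N,M}$.
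\item Let $(L,j)$ be $(\No,\kappa)$ or $(\Nb,d-1)$. For every large $n$ there are a problem satisfying Assumption~\ref{ass:dir}, with $\Lambda=2$ and $A=I$, and a function $u_*\in MB_1$ with the following property. Every method satisfies, for $u=u_*$ or for $u=-u_*$,
\begin{equation}\label{eq:lower}
\Pr\big(\norm{u-\hat u}_{L^2(\Omega)}\ge Me^{-Cn}\big)\ge\tfrac12\exp\big(-CL(\log n/n)^j\big).
\end{equation}
\end{enumerate}
Hence the worst expected $L^2$ error of the PINN over the class of Theorem~\ref{thm:main} is at least
\begin{equation}\label{eq:lowermean}
cM\exp\Big(-C\min\big\{N^{\frac1d},\No^{\frac1{\kappa+1}}\log\No,\Nb^{\frac1d}\log\Nb\big\}\Big).
\end{equation}
None of the powers in \eqref{eq:mean} or \eqref{eq:whp} can be increased.
\end{thm}

\begin{proof}
Take $M=1$. For part 1, let $C_1$ be the constant of Lemma~\ref{lem:poly}, let $n\ge2$ and put $\eps=e^{-(C_1+1)n}$. Discretizing the parameters covers $\Sigma_{N,1}$ by $(C/\eps)^{(d+2)N}$ balls of radius $\eps$ in $L^2(U)$. Suppose that all of $B_1$ lies within $\eps$ of $\Sigma_{N,1}$. By Lemma~\ref{lem:poly}, the unit ball of $\PP_n\subset L^2(U)$ is then covered by the same number of balls of radius $3e^{-n}$. Comparing volumes gives $(n-\log3)\dim\PP_n\le CNn$. This fails when $n$ is a large multiple of $N^{1/d}$, which proves part 1.

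For part 2 we construct a solution whose data vanish outside a small cap. We write $i=1$ for the interior case and $i=2$ for the boundary case. Put
\[
\nu=2d+3,\qquad\eta=n^{-a},\qquad\delta=(a\log n/n)^2,
\]
where $a=a(d)$ will be chosen large. Throughout, $n$ is large in terms of $a$.

\emph{Step 1: two polynomials.} With the Chebyshev polynomial $T_n$, define
\[
\rho(t)=T_n(t+\delta)^2/T_n(1+\delta)^2 .
\]
Then $0\le\rho\le\rho(1)=1$ on $[-1,1]$. Since $T_n(1+\delta)\ge\frac12e^{n\sqrt\delta}$, we have $\rho\le\eta$ on $[-1-\delta,1-\delta]$. Let $\varphi''=\rho$ with $\varphi(-1)=\varphi'(-1)=0$. Let $p_2$ be the harmonic polynomial of degree at most $2n+2$ that equals $\varphi(x_d)$ on $\partial U$, and put $p_1=p_2-\varphi(x_d)$. Thus
\[
-\Delta p_1=\rho(x_d),\qquad p_1=0\text{ on }\partial U,\qquad0\le p_1\le p_2\le2\text{ in }U .
\]
By Lemma~\ref{lem:bern}, the derivatives of $p_1$ and $p_2$ up to order three have norm at most $Cn^6\le n^\nu$ on $U'=(1+n^{-3})U$. Markov's inequality gives $\rho\ge1/2$ on $[1-cn^{-2},1]$. The Green function of $U$ is at least $c(1-|x|)(1-|y|)$. Integrating it over a ball of radius $cn^{-2}$ near $e_d$ gives
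\begin{equation}\label{eq:hopf}
p_2(x)\ge p_1(x)\ge n^{-\nu}(1-|x|),\qquad x\in\overline U .
\end{equation}
For $\tau=n^{-2\nu}$, Taylor's formula now yields
$n^{-\nu}\tau\le p_i((1-\tau)x)\le p_i(x)+\tau|\nabla p_i(x)|+\frac12n^\nu\tau^2$. Hence
\begin{equation}\label{eq:nondeg}
p_i+|\nabla p_i|\ge\tfrac12n^{-3\nu}\qquad\text{on }\overline U .
\end{equation}
Lemma~\ref{lem:poly} provides $v\in e^{C_2n}B_1$ with $\norm{v-p_i-\eta|x|^2}_{C^2(2U)}\le e^{-n}$.

\emph{Step 2: the domain.} If $i=1$, let $\chi=1$. If $i=2$, let $\chi$ be a smooth function of $x_d$ that equals $1$ for $x_d\le1-2\delta$ and $0$ for $x_d\ge1-\delta$, with $\norm{\chi}_{C^2}\le Cn^4$. In both cases
\[
\Psi=p_1+\chi(v-p_1)\qquad\text{satisfies}\qquad\norm{\Psi-p_1}_{C^2(U')}\le C\eta n^4 .
\]
Consider $\Psi((1+t)\xi)$ for $|\xi|=1$ and $|t|\le n^{-2\nu}/4$. By \eqref{eq:hopf} and the derivative bounds, its $t$-derivative is at most $-n^{-\nu}/2$ when $a$ is large. It therefore has a unique zero $t=\zeta(\xi)$, which is smooth in $\xi$ and satisfies $|\zeta|\le C\eta n^{4+\nu}$.

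All $\xi$-derivatives of $p_1((1+t)\xi)$ vanish at $t=0$. So the first two $\xi$-derivatives of $\Psi((1+t)\xi)$ at $t=\zeta(\xi)$ are at most $C\eta n^{4+2\nu}$. Differentiating the implicit equation twice gives $\norm{\zeta}_{C^2}\le\eta n^{\nu'}$, where $\nu'>0$ depends only on $d$. Fix $a\ge\nu'+5\nu$, and let
\[
\Omega=\{r\xi:|\xi|=1,\ 0\le r<1+\zeta(\xi)\}.
\]
This is an $n^{-5\nu}$ perturbation of $U$ in $C^2$, so it satisfies the ball conditions with $r_0=1/2$. On $\partial\Omega$ we have $v=\Psi=0$ wherever $\chi=1$.

\emph{Step 3: the operator.} By \eqref{eq:nondeg}, $v_++|\nabla v|\ge\frac14n^{-3\nu}$ in $\Omega$. Let $\Omega_1=\Omega\cap\{x_d\le1-\delta\}$ and $\Omega_2=\Omega$. The term $\eta|x|^2$ ensures that $0\le\Delta v\le C\eta$ on $\Omega_i$. Define
\[
\lambda=\frac{\Delta v}{v_+^2+|\nabla v|^2}\,\mathbf 1_{\Omega_i},\qquad A=I,\qquad\mathbf b=-\lambda\nabla v,\qquad V=\lambda v_+ .
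\]
Then $V\ge0$, $|\mathbf b|+V\le C\eta n^{3\nu}\le1$, and $\cL v=0$ on $\Omega_i$.

\emph{Step 4: indistinguishable data.} Put $u_*=e^{-C_2n}v\in B_1$. By \eqref{eq:hopf}, $\norm{u_*}_{L^2(\Omega)}\ge e^{-Cn}$. For $i=1$ the data of $u_*$ vanish outside $\Omega\cap\{x_d>1-\delta\}$. This cap has height at most $C\delta$ and radius at most $C\sqrt\delta$, so its $\mathcal D$-measure is at most $C\delta^{(d-1)/2+1-\vartheta}=C\delta^{\kappa/2}$. For $i=2$ the data vanish outside $\partial\Omega\cap\{x_d>1-2\delta\}$, which has boundary measure at most $C\delta^{(d-1)/2}$.

The sample misses the cap with probability at least $\exp(-CL\delta^{j/2})$. On that event a method returns the same $\hat u$ for $u_*$ and $-u_*$, and one of the two errors is at least $\norm{u_*}_{L^2}$. This proves \eqref{eq:lower}.

Taking $n$ to be a large multiple of $L^{1/(j+1)}\log L$ and using part 1 gives \eqref{eq:lowermean}. Taking a large multiple of $L^{1/j}\log L$ makes the right side of \eqref{eq:lower} at least $1/4$. Together with part 1, this proves the optimality of the powers in \eqref{eq:whp}.
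\end{proof}

\section{Conclusion}

Comparing a shallow PINN with least squares collocation for polynomials improves every term of \eqref{eq:old}, without any regularity of the coefficients. For sigmoids the convergence is faster than any power. \citet{Zer} observes that \eqref{eq:old} is slower than the numerically observed rate and attributes this to the optimality of Maurey's estimate. The algebraic lower bounds for sigmoids, however, concern unrestricted inner weights, and they do not apply to a dictionary with bounded weights.

For second order Dirichlet problems the powers have been determined exactly. With uniform interior points they are $1/(d+1)$ with high probability and $1/(d+2)$ in expectation. The difference comes from the rare samples that miss a cap at the boundary. Grading the points towards the boundary brings the first power arbitrarily close to the value $1/d$ of \citet{CLP}, with no reweighting and no knowledge of the operator.

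Several limitations remain. The upper and lower bounds differ by logarithmic factors inside the exponential. The lower bounds concern the worst case over the class, so a fixed problem may converge faster. We do not claim that the exponents of Theorem~\ref{thm:general} are optimal. The constants depend on the dimension and on the weight bound, and the gain over the Monte Carlo rate shrinks as $d$ grows. Finally, as in \eqref{eq:old}, the solution is assumed to lie in the Barron space and $u_h$ is a global minimizer of the loss. We have not addressed how to compute it.

\end{document}
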